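# What Is an Ordering Worth in Distribution Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the minimax squared-error risk of estimating a discrete distribution from $n$ samples falls when the estimator is told which symbols are more probable than others. On a large alphabet, the risk without side information is $n^{-1}-(2+o(1))n^{-3/2}$. We show that sorting the symbols into $m$ probability levels with the best thresholds replaces the constant $2$ by $4m-2$. The best thresholds are the zeros of the Laguerre polynomial $L_{m-1}$ divided by $\sqrt n$. Knowing the complete order changes the exponent: the risk becomes $n^{-1}-(\frac83+o(1))n^{-5/4}$, and the spectrum of a random matrix of size $n^{1/4}$ is least favorable to this order. We also find the exact constant when the alphabet size is proportional to $n^{1/4}$.

## I. Introduction

Suppose that $X^n=(X_1,\dots,X_n)$ is an i.i.d. sample from an unknown distribution $p$ on $d$ symbols, and that $p$ is to be estimated under squared $\ell_2$ loss. The minimax risk of this problem is known exactly [1], [2]. Balasundaram and Thangaraj [3] recently added side information to it. In one of their models, the estimator is given a set of low probability symbols and a set of high probability symbols. Their text experiments produce these sets by thresholding $p$, and they contrast the model with knowledge of the complete order. They compare two particular estimators on the symbols seen $l$ times.

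This suggests a design question that appears not to have been asked. *Where should the threshold be placed, and how much are two levels, $m$ levels, or the complete order worth to the best estimator?* We answer it for the total squared error in the minimax sense. On large alphabets the leading term $1/n$ of the risk survives in all our models, so the value of the side information lies in the next term. We determine that term with its exact constant.

For a fixed alphabet, the leading term under constraints was studied in [4]. For monotone distributions, [5] finds the pointwise limiting risks of the empirical, rearrangement and Grenander estimators, and shows that the last is no worse than the others in the worst case. An optimized $k$-level description of a scalar parameter is studied in [6], where cyclic labels reduce the risk by a factor of roughly $k^2$. Ordered labels turn out to behave very differently.

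The link between second-order minimax risk and principal eigenvalues is due to Levit [7] and Bickel [8]; see [9] for Poisson vectors. The closest work in technique is that of Korányi and MacGibbon [10], who treat ordered normal means in a large ball through eigenfunctions on a reflection chamber. These results concern a fixed dimension. Here the adversary chooses the support size, which grows with $n$ and determines the exponent.

In our first model, the estimator learns which of $m$ intervals contains each probability. We find the optimal intervals and their value for all $m=o(\sqrt n/\log n)$. In our second model, it learns the complete order. We prove matching bounds, and show that the Grenander estimator does not attain the optimal second-order exponent.

**Organization of the Paper.** Section II collects notation and known facts. Section III describes the two models and states the results. Section IV gives examples and Section V concludes. All proofs are in Section VI.

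## II. Notation and Preliminaries

### A. Notation

The alphabet is $[d]$, where $d$ may depend on $n$ or be infinite. Zero probabilities are allowed. We write $p$ for the distribution and keep $\pi$ for the usual constant. The count of symbol $i$ in $X^n$ is $N_i$, and $\|\cdot\|$ is the $\ell_2$ norm. We set $\nu=n^{1/4}$ and $x_+=\max(x,0)$. Limits are taken as $n\to\infty$.

For a model with minimax risk $R^*=\inf_{\hat p}\sup_p\mathbb E\|\hat p-p\|^2$, define the *gain*
$$G=1-nR^*. \tag{1}$$
Estimators may take arbitrary real values. Projecting onto $\{x\ge0:\sum_i x_i\le1\}$ never increases the loss, so in lower bounds on the risk we may assume that the loss is at most $2$.

### B. Preliminaries

*1) No side information.* By [1], [2],
$$R^*=\frac{1-1/d}{(\sqrt n+1)^2}. \tag{2}$$
Thus $G=(2+o(1))/\sqrt n$ when $d/\sqrt n\to\infty$.

*2) Laguerre functions.* The Laguerre polynomial $L_{m-1}$ has simple zeros $0<\zeta_1<\dots<\zeta_{m-1}$. Put $\zeta_0=0$, $\zeta_m=\infty$ and $\lambda=4m-2$. The function $\varphi(z)=e^{-z/2}L_{m-1}(z)$ satisfies
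$$4(z\varphi')'=(z-\lambda)\varphi,\qquad \varphi(0)=1. \tag{3}$$

*3) Wishart spectra.* Let $\Xi$ be a $K\times M$ matrix of i.i.d. standard complex Gaussians, with $K\le M$. The eigenvalues $z_1>\dots>z_K$ of $\Xi\Xi^*$ have density proportional to
$$\prod_{i<j}(z_i-z_j)^2\prod_i z_i^{M-K}e^{-z_i}. \tag{4}$$
They satisfy (see [11])
$$\mathbb E\sum_i z_i=KM,\qquad \mathbb E\sum_i z_i^2=KM(K+M),\qquad \mathbb E\frac{\sum_i z_i^2}{(\sum_i z_i)^2}=\frac{K+M}{KM+1}. \tag{5}$$

## III. Problem Formulation and Results

### A. Model 1: Probability levels

Thresholds $0=\tau_0<\tau_1<\dots<\tau_{m-1}<\tau_m=\infty$ are chosen in advance and may depend on $n$. Symbol $i$ has level $j$ if $\tau_{j-1}<p_i\le\tau_j$, and level $1$ if $p_i=0$. The estimator sees $X^n$ and the level of every symbol. Let $G(\tau)$ be the gain, with the worst case taken over all $p$.

For a symbol of level $j$, we use an estimate of the form
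$$\hat p_i=\frac{N_i+g_j(N_i/\sqrt n)}{n}. \tag{6}$$
Here $g_j$ is a bounded modification of $2z\varphi'(z)/\varphi(z)$ on $(\zeta_{j-1},\zeta_j)$, constructed in Section VI-B.

**Theorem III.1.** *Let $m=o(\sqrt n)$ and $\tau_j^*=\zeta_j/\sqrt n$. For every alphabet size,*
$$G(\tau^*)\ge(1-o(1))\frac{4m-2}{\sqrt n}.$$

On large alphabets, no other thresholds or estimators do better.

**Theorem III.2.** *Let $m=o(\sqrt n/\log n)$ and $d/\sqrt n\to\infty$. For every sequence of thresholds,*
$$G(\tau)\le(1+o(1))\frac{4m-2}{\sqrt n}.$$
*If $m$ is fixed and $\sqrt n\,G(\tau)\to4m-2$, then $\sqrt n\,\tau_j\to\zeta_j$ for every $j$.*

The low and high sets of [3] need not come with a known threshold. To cover this case, let $A_1,\dots,A_m$ be a known partition of $[d]$. Consider the distributions with $p_i\le p_{i'}$ whenever $i\in A_j$, $i'\in A_{j'}$ and $j<j'$.

**Theorem III.3.** *Let $m$ be fixed and $d/\sqrt n\to\infty$. For every sequence of partitions, the gain over this class is at most $(4m-2+o(1))/\sqrt n$.*

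### B. Model 2: The complete order

Now the estimator knows that $p_1\ge p_2\ge\cdots$. Let $G^{\downarrow}$ be the gain over this class. Taking $p$ to be a normalized Wishart spectrum gives a bound for every $n$.

**Theorem III.4.** *For all integers $1\le K\le M$ with $K\le d$,*
$$G^{\downarrow}\le\frac{K+M}{KM+1}+\frac1n\left(K^2M-\frac{K(K^2-1)}3\right). \tag{7}$$

This bound is asymptotically attained.

**Theorem III.5.** *If $d/n^{1/4}\to\kappa\in(0,\infty]$, then $n^{1/4}G^{\downarrow}\to f(\kappa)$, where*
$$f(\kappa)=\begin{cases}\dfrac1\kappa+2\kappa-\dfrac{\kappa^3}3,&\kappa\le1,\\[2mm] \dfrac83,&\kappa\ge1.\end{cases} \tag{8}$$
*In particular, the minimax risk over all non-increasing distributions on the positive integers is*
$$\frac1n-\Big(\frac83+o(1)\Big)n^{-5/4}.$$

The estimator behind Theorem III.5 has one integer parameter $L\ge2$ and does not depend on $d$. If $d$ is finite, pad $p$ with zeros. Put $r=L^2$ and $Y_i=N_i/\sqrt n$, and set
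$$\hat p_i=\frac{N_i+\nu\,u_i(Y)}{n}. \tag{9}$$
To define $u$, fix smooth functions $w,\Gamma$ on $\mathbb R$ with bounded first and second derivatives, such that:

- $w$ is bounded, $0\le w(x)\le x$ for $x\ge0$, and $w(x)=x$ on $[0,L]$;
- $\Gamma\ge1/(2r)$, and $\Gamma(t)=t+1/r$ for $t\ge0$.

Let $i_b=br+1$ for $0\le b\le b^*=\lceil\nu/L\rceil$, and let $i^*=i_{b^*}\ge L\nu$.

1. *Head.* Set $u_{i_b}=0$ for all $b$. In block $b\ge1$, let $v_k=\sum_{l=1}^k\Gamma(Y_{i_b-l}-Y_{i_b-l+1})$ for $1\le k\le r$. For $1\le k<r$, set
$$u_{i_b-k}=w(Y_{i_b}/\nu)\,h_k(v),\qquad h_k=2\frac{\partial}{\partial v_k}\log|D(v)|,\qquad D(v)=\det\Big[\sin\frac{\pi j v_l}{v_r}\Big]_{j,l=1}^{r-1}.$$
2. *Tail.* Group the indices after $i^*$ into consecutive pairs $(i,i+1)$, and set $u_{i+1}=-u_i=2\sin(Y_i-Y_{i+1})$.

This estimator adjusts the counts even when they are already correctly ordered. Such adjustment is necessary.

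**Lemma III.6.** *Let $d=\infty$. Suppose that an estimator equals the empirical distribution whenever the latter is non-increasing, as the Grenander and rearrangement estimators do. Then its worst-case risk in Model 2 is at least $n^{-1}-O(n^{-4/3}\log^{1/3}n)$.*

## IV. Examples

The following values come from the theorems, for $d/\sqrt n\to\infty$. They are asymptotic, and we report no simulations.

| Side information | Optimal thresholds | Gain |
|---|---|---|
| None | – | $2n^{-1/2}$ |
| Two levels | $1/\sqrt n$ | $6n^{-1/2}$ |
| Three levels | $(2\pm\sqrt2)/\sqrt n$ | $10n^{-1/2}$ |
| Complete order | – | $\frac83n^{-1/4}$ |

**Model 1:** For two levels, $2z\varphi'/\varphi=z(3-z)/(z-1)$. The correction pushes estimates away from the threshold on both sides and shrinks large counts. One threshold, placed at $1/\sqrt n$, triples the classical gain.

**Model 2:** On a large alphabet, the complete order is worth as much as $(\frac23+o(1))n^{1/4}$ optimally placed levels. For $d\sim\kappa n^{1/4}$, (2) gives a gain of $(1/\kappa+o(1))n^{-1/4}$ without the order. So for $\kappa\le1$ the order contributes the terms $2\kappa-\kappa^3/3$ in (8). On this range $f'(\kappa)=-(1/\kappa-\kappa)^2$, so $f$ is twice continuously differentiable and its third derivative jumps at $\kappa=1$.

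## V. Conclusions

We determined the minimax value of ordering information under squared error. Each additional probability level lowers the risk by about $4n^{-3/2}$, and the complete order lowers it by about $\frac83n^{-5/4}$. We have not shown that the bound of Theorem III.3 is attained without known thresholds. We have also not treated the loss restricted to symbols seen $l$ times, which is the criterion used for partitions in [3].

## VI. Proofs

### A. A lower bound on the risk

We use the following form of the van Trees inequality [12].

**Lemma VI.1.** *Let $z\in(0,\infty)^K$ be random. Suppose that $t=(\log z_i)_i$ has a $C^1$ density $q$ with $J=\mathbb E\|\nabla\log q\|^2<\infty$. Put $\sigma=z/\sum_jz_j$ and fix $\rho\in(0,1]$. Let $p$ equal $\rho\sigma$ on $K$ symbols, with mass $1-\rho$ on one further symbol if $\rho<1$. Suppose that, outside an event of probability $\beta$, $p$ belongs to the model and the side information takes one fixed value. Then*
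$$G\le1-\rho+\mathbb E\|\sigma\|^2+\frac Jn+2n\beta. \tag{10}$$

*Proof.* Run any estimator with the side information frozen at that value. Its Bayes risk exceeds its worst-case risk in the model by at most $2\beta$.

Let $P_t$ be the likelihood and $V=1-\mathbb E\|\sigma\|^2$. For $i\le K$, put
$$S_i=\partial_{t_i}\log(P_tq)=N_i-\sigma_i\sum_{j\le K}N_j+\partial_{t_i}\log q.$$
For each sample, $(\hat p_i-p_i)P_tq$ and its gradient are integrable in $t$, so its $t_i$-derivative integrates to zero. Since $\partial_{t_i}p_i=\rho\sigma_i(1-\sigma_i)$, summing over samples and over $i$ gives $\mathbb E\sum_{i\le K}(\hat p_i-p_i)S_i=\rho V$.

The likelihood score has conditional mean zero, so $\mathbb E\|S\|^2=n\rho V+J$. By Cauchy–Schwarz, the Bayes risk is at least
$$\frac{\rho^2V^2}{n\rho V+J}\ge\frac{\rho V}n-\frac J{n^2}.$$
This gives (10). ∎

### B. Proof of Theorem III.1

We work in the variable $s=\sqrt{\lambda z}$. Let $s_j=\sqrt{\lambda\zeta_j}$, and call $[s_{j-1},s_j]$ the $j$th cell.

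**Lemma VI.2.** *For each $\theta\in(0,1)$ there is a constant $C$, independent of $m$, with the following property. For each $j\le m$ there is a smooth function $H_j$ on $[0,\infty)$ such that $H_j'+H_j/s$ and $H_j^2$ are bounded by $C$ and $C$-Lipschitz, and on the $j$th cell*
$$H_j'+\frac{H_j}s+H_j^2\le-\theta^2+\theta\frac{s^2}{\lambda^2}. \tag{11}$$

*Proof.* By (3), $\Phi(s)=\varphi(s^2/\lambda)$ satisfies $(s\Phi')'=-s(1-s^2/\lambda^2)\Phi$, with $\Phi(0)=1$. Since $\lambda\ge2$, integrating shows that $\Phi'\le0$ and $\Phi\ge1-s^2/4$ on $[0,2]$. In particular $s_1\ge2$.

Let $B\ge1$ be a constant, chosen below. On the $j$th cell, define the Prüfer angle $\omega=\arctan(\Phi'/(B\Phi))\in[-\pi/2,\pi/2]$. It continues smoothly through the simple zeros of $\Phi$ and satisfies
$$B\omega'=\Big(\frac{s^2}{\lambda^2}-1\Big)\cos^2\omega-\frac Bs\sin\omega\cos\omega-B^2\sin^2\omega. \tag{12}$$
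Put
$$H=B\theta\tan(\theta\omega),\qquad c(\omega)=\frac{\theta^2\cos^2\omega}{\cos^2\theta\omega},\qquad e(\omega)=\frac{\theta(\sin2\theta\omega-\theta\sin2\omega)}{2\cos^2\theta\omega}.$$
Substituting (12) gives
$$H'+\frac Hs+H^2=c\,\frac{s^2}{\lambda^2}-\theta^2-(B^2-1)(\theta^2-c)+\frac Bs\,e. \tag{13}$$

On $[-\pi/2,\pi/2]$, the function $\theta^2-c$ is positive except at $0$. Near $0$, $\theta^2-c\sim\theta^2(1-\theta^2)\omega^2$ and $e=O(|\omega|^3)$. Hence $|e|\le C_0(\theta^2-c)$ for some $C_0=C_0(\theta)$. Choose $B$ with $B^2-1\ge BC_0$. Then the last two terms of (13) have a non-positive sum for $s\ge1$. For $s<1$ we have $\omega\le0$, and then $e\le0$ by concavity of the sine on $[0,\pi]$. So (13) is at most $\theta^2s^2/\lambda^2-\theta^2$ throughout the cell.

We next cut $H$ off. On the cell, $|H|\le H_{\max}=B\tan(\theta\pi/2)$. Choose $A\ge1$ with $(\theta-\theta^2)A^2\ge2H_{\max}$. Let $\chi$ be a translate of a fixed smooth cutoff that decreases from $1$ to $0$ on $[A\lambda,A\lambda+1]$, with $|\chi'|\le2$. At points $s\ge A\lambda$ of the cell,
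$$(\chi H)'+\frac{\chi H}s+(\chi H)^2\le\chi\Big(\theta^2\frac{s^2}{\lambda^2}-\theta^2\Big)+2H_{\max}\le\theta\frac{s^2}{\lambda^2}-\theta^2.$$
Thus $\chi H$ satisfies (11).

It remains to extend $\chi H$ beyond the cell with uniform bounds. By (12), $|\omega'|$ and $|\omega''|$ are bounded on $[1,A\lambda+2]$ in terms of $\theta$ alone. So there is $\varepsilon_0(\theta)\in(0,1)$ such that $\theta|\omega|\le(1+\theta)\pi/4$ at all points $s\le A\lambda+1$ within distance $\varepsilon_0$ of the cell. Let $H_j$ be $\chi H$ times a standard cutoff that equals $1$ on the cell and vanishes at distance $\varepsilon_0$ from it. This gives the required bounds on $[1,\infty)$.

On $[0,1]$, $H_j=0$ for $j\ge2$. Also $\Phi\ge3/4$ there, and $\Phi=\sum_ka_ks^{2k}$ with $a_{-1}=0$, $a_0=1$ and $4k^2a_k=-a_{k-1}+a_{k-2}/\lambda^2$. Each derivative of $\Phi$ is therefore bounded on $[0,1]$ uniformly in $\lambda$. The same holds for $H_1$. Since $H_1(0)=0$, it also holds for $H_1(s)/s=\int_0^1H_1'(ts)\,dt$. ∎

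In (6), take $g_j(z)=sH_j(s)$ with $s=\sqrt{\lambda z}$. Then
$$g_j(0)=0,\qquad 2g_j'(z)=\lambda\big(H_j'+H_j/s\big),\qquad g_j(z)^2/z=\lambda H_j^2 .$$

Fix a symbol of level $j$ with probability $p_i>0$, and put $z=\sqrt n\,p_i$ and $s=\sqrt{\lambda z}$. Let $N'\sim\mathrm{Bin}(n-1,p_i)$ be its count in the first $n-1$ samples. We use the binomial identities
$$\mathbb E[(N_i-np_i)F(N_i)]=np_i(1-p_i)\,\mathbb E[F(N'+1)-F(N')],\qquad \mathbb EF(N_i)=np_i\,\mathbb E\frac{F(N'+1)}{N'+1},$$
the second of which requires $F(0)=0$.

For $t\in[0,1]$, write $S_t=\sqrt{\lambda(N'+t)/\sqrt n}$. Since $|N'+t-N_i|\le1$ and $\mathbb E(\sqrt{N_i}-\sqrt{np_i})^2\le1$, we have $\mathbb E|S_t-s|\le2\sqrt\lambda/\nu$. Therefore
$$\begin{aligned}
\frac{\sqrt n}{p_i}\Big(n\mathbb E(\hat p_i-p_i)^2-p_i\Big)
&\overset{(a)}=-z+\lambda(1-p_i)\int_0^1\mathbb E\Big[H_j'(S_t)+\frac{H_j(S_t)}{S_t}\Big]dt+\lambda\,\mathbb EH_j(S_1)^2\\
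&\overset{(b)}\le-\theta^2\lambda-(1-\theta)z+\frac{C\lambda z}{\sqrt n}+\frac{4C\lambda^{3/2}}{\nu}\\
&\overset{(c)}\le-(\theta^2-o(1))\lambda .
\end{aligned}$$
Here $(a)$ uses the two identities, $(b)$ uses Lemma VI.2 and $s^2/\lambda=z$, and $(c)$ uses $\lambda=o(\sqrt n)$. The $o(1)$ is uniform in $p_i$ and $j$. Symbols with $p_i=0$ incur no loss. Summing over $i$ gives $G(\tau^*)\ge(\theta^2-o(1))\lambda/\sqrt n$, and $\theta<1$ is arbitrary. ∎

### C. Proof of Theorem III.2

For a positive random variable $z$, let $J(z)$ be the Fisher information of the density of $\log z$. Passing to subsequences, we may assume that $m$ is fixed or that $m\to\infty$.

**Fixed $m$.** For a nonzero $\psi\in C_c^\infty(0,\infty)$, let $z$ have density proportional to $\psi(z)^2/z$. Then
$$\mathcal E(\psi):=\frac{\mathbb Ez^2+J(z)}{\mathbb Ez}=\frac{\int(4z\psi'^2+z\psi^2)\,dz}{\int\psi^2\,dz}. \tag{14}$$
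For an open interval $I$, let $\Lambda(I)$ be the infimum of (14) over $C_c^\infty(I)$. Write $I_j=(\zeta_{j-1},\zeta_j)$.

**Lemma VI.3.** *We have $\Lambda(I_j)\le\lambda$. If an open interval $I\subseteq(0,\infty)$ strictly contains $I_j$, then $\Lambda(I)<\lambda$.*

*Proof.* By (3) and integration by parts, the quotient in (14) equals $\lambda$ at $\varphi\mathbf 1_{I_j}$. This function can be approximated, in both integrals, by elements of $C_c^\infty(I_j)$. The approximation is standard at a zero of $\varphi$ and at infinity. At the origin, use the cutoff $\chi=\log(z/\varepsilon^2)/\log(1/\varepsilon)$ on $[\varepsilon^2,\varepsilon]$, for which $\int z\chi'^2=1/\log(1/\varepsilon)\to0$.

If $I$ is strictly larger, it contains an endpoint $\zeta$ of $I_j$. Let $\eta\in C_c^\infty(I)$ be supported near $\zeta$ with $\eta(\zeta)=1$. For $\psi=\varphi\mathbf 1_{I_j}+\varepsilon\eta$, integration by parts gives
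$$\int\big(4z\psi'^2+(z-\lambda)\psi^2\big)\,dz=\pm8\varepsilon\zeta\varphi'(\zeta)+O(\varepsilon^2).$$
This is negative for a small $\varepsilon$ of suitable sign. Approximating as before completes the proof. ∎

Along a further subsequence, $\sqrt n\,\tau_j\to t_j\in[0,\infty]$ for each $j$. We claim that some interval $I=(t_{j-1},t_j)$ contains $I_j$, and does so strictly unless $t=\zeta$. If $t_j>\zeta_j$ for some $j$, take the least such $j$. Otherwise, if $t_k<\zeta_k$ for some $k$, take the largest such $k$ and put $j=k+1$.

Fix $\psi\in C_c^\infty(I)$, with associated variable $z$. Apply Lemma VI.1 with $\rho=1$ to $K=\lfloor\sqrt n/\mathbb Ez\rfloor$ independent copies of $z$. For large $n$, $K\le d$. By Hoeffding's inequality, $|\sum_iz_i-\sqrt n|\le n^{3/8}$ outside an event whose probability is smaller than any power of $n$. When this bound holds and $n$ is large, all $K$ symbols have level $j$. Hence
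$$G(\tau)\le(1+o(1))\frac{K(\mathbb Ez^2+J(z))}n=\frac{\mathcal E(\psi)+o(1)}{\sqrt n}.$$
So $\limsup\sqrt n\,G(\tau)\le\Lambda(I)$ along the subsequence. Lemma VI.3 now gives both claims for fixed $m$.

**Growing $m$.** Fix $\delta\in(0,1)$. Constants below may depend on $\delta$. In this part, a cell is an interval $(\sqrt n\,\tau_{j-1},\sqrt n\,\tau_j]$. We use the fact that the $\cos^2$ density on an interval of length $h$ has Fisher information $4\pi^2/h^2$.

Put $\lambda'=4(1+\delta)m$. The decreasing function $\frac1{2\pi}\sqrt{(\lambda'-z)/z}$ has integral $(1+\delta)m$ over $(0,\lambda')$. For a small constant $\eta>0$, its integral over $[\eta\lambda',(1-\eta)\lambda']$ is at least $(1+\delta/2)m$. So some cell contains a subinterval $(\alpha,\alpha')$ of this range over which the integral is at least $1+\delta/2$. Consequently
$$\alpha'-\alpha\ge(1+\delta/2)\ell,\qquad\text{where }\ell=2\pi\sqrt{\alpha/(\lambda'-\alpha)}=\Theta(1)\text{ and }\alpha=\Theta(m).$$
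The prior has three parts.

1. Let $z$ take values in the interval of length $\ell$ starting at $\alpha+\delta\ell/4$, with $\log z$ having the $\cos^2$ density. Then $\mathbb Ez\sim\alpha$, $\mathbb Ez^2\sim\alpha^2$ and $J(z)\sim4\pi^2\alpha^2/\ell^2=\alpha(\lambda'-\alpha)$. Thus $\mathbb Ez^2+J(z)\sim\lambda'\,\mathbb Ez$. Take $\lfloor\sqrt n/\mathbb Ez\rfloor$ independent copies. Their total mean falls short of $\sqrt n$ by less than $\lambda'$.
2. Some cell contains an open subinterval of $[\delta m/2,\delta m]$ of logarithmic length $(\log2)/m$. Let $\log z'$ have the $\cos^2$ density on the middle third of the corresponding logarithmic interval. Add independent copies of $z'$ for as long as the total mean $S$ stays at most $\sqrt n$. There are $O(1)$ copies, each with $\mathbb Ez'^2+J(z')=O(m^2)$. Now $\sqrt n-S<\delta m$.
3. Put $\rho=S/\sqrt n$, and give the fixed mass $1-\rho$ to one more symbol.

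For the random coordinates, $\sqrt n\,p_i=z_iS/\sum_jz_j$. Every $z_i$ lies at logarithmic distance at least a constant times $1/m$ from the ends of its cell. Hence all levels are fixed when $|\sum_jz_j-S|\le cS/m$, for a small constant $c$.

There are $O(\sqrt n/m)$ variables, each with range $O(1)$. By Hoeffding's inequality, the failure probability is at most $2e^{-c'\sqrt n/m}$, which is smaller than any power of $n$. Lemma VI.1 yields
$$G(\tau)\le\frac{\delta m}{\sqrt n}+(1+o(1))\frac{\lambda'}{\sqrt n}+O\Big(\frac{m^2}n\Big)=(4+5\delta+o(1))\frac m{\sqrt n}.$$
Since $\delta$ is arbitrary, the theorem follows. ∎

### D. Proof of Theorem III.3

Fix $\delta>0$. By Lemma VI.3, choose $\psi_j\in C_c^\infty(I_j)$ with $\mathcal E(\psi_j)\le\lambda+\delta$. Go through the symbols of $A_m$, then those of $A_{m-1}$, and so on. Give each symbol $i\in A_j$ an independent $z_i$ with density proportional to $\psi_j^2/z$. Stop when $\sum_i\mathbb Ez_i$ first reaches $\sqrt n$, which takes $O(\sqrt n)$ symbols. The remaining symbols get probability zero.

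Normalization preserves order, so $p=z/\sum_jz_j$ always belongs to the class. Lemma VI.1 with $\rho=1$ and Hoeffding's inequality give
$$G\le\frac{1+o(1)}n\sum_i\big(\mathbb Ez_i^2+J(z_i)\big)\le\frac{\lambda+\delta+o(1)}{\sqrt n}.\qquad∎$$

### E. Proof of Theorem III.4

Apply Lemma VI.1 to the spectrum (4), with $\rho=1$ and $\beta=0$. The first term of (7) comes from (5), so it remains to compute $J$.

For $k\ge0$, put $\alpha_k=k+(M-K+1)/2$ and $f_k(t)=z^{\alpha_k}e^{-z/2}$, where $z=e^t$. By the Vandermonde formula, $q=\Psi^2$ on the chamber $t_1>\dots>t_K$, where $\Psi$ is a constant multiple of $\det[f_{k-1}(t_i)]_{k,i=1}^K$. Since $\Psi$ vanishes on the boundary of the chamber, $q$ extended by zero is $C^1$.

Direct differentiation gives
$$\Big(\partial_t^2-\frac{z^2}4+\frac{K+M}2z\Big)f_k=\alpha_k^2f_k+(K-1-k)f_{k+1}.$$
Apply this operator to the determinant in each variable and add. The terms in $f_{k+1}$ produce a repeated row when $k<K-1$, and have coefficient zero when $k=K-1$. Hence
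$$\frac{\Delta\Psi}\Psi=\frac14\sum_iz_i^2-\frac{K+M}2\sum_iz_i+\sum_{k=0}^{K-1}\alpha_k^2.$$
It follows that
$$J=4\int\|\nabla\Psi\|^2\overset{(a)}=-4\int\Psi\Delta\Psi\overset{(b)}=KM(K+M)-4\sum_{k=0}^{K-1}\alpha_k^2\overset{(c)}=K^2M-\frac{K(K^2-1)}3.$$
Step $(a)$ holds because $\Psi$ vanishes on the boundary and decays exponentially together with its derivatives. Step $(b)$ uses (5). Step $(c)$ holds because $\alpha_0,\dots,\alpha_{K-1}$ have mean $M/2$ and variance $(K^2-1)/12$. ∎

### F. Proof of Theorem III.5

Let $\bar\kappa=\min(\kappa,1)$. Taking $K=\min(d,\lfloor\nu\rfloor)$ and $M=\lceil\sqrt n/K\rceil$ in (7) gives
$$\limsup\nu G^\downarrow\le\Big(\bar\kappa+\frac1{\bar\kappa}\Big)+\Big(\bar\kappa-\frac{\bar\kappa^3}3\Big)=f(\kappa).$$

For the other direction, fix $L$ and let $R$ be the risk of (9) at a non-increasing $p$. Put $x_i=\nu p_i$ and $y_i=\mathbb EY_i=\nu x_i$, so that $\sum_ix_i=\nu$. We expand $R$ in the manner of Stein [13]. We then sum over blocks, following the idea of the Thomas–Fermi approximation [14].

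**Lemma VI.4.** *There is a constant $C_L$, independent of $n$ and $p$, such that*
$$\nu(1-nR)\ge\frac1\nu\sum_i\Big[x_i^2-2x_i\,\partial_iu_i(y)-u_i(y)^2\Big]-C_L\Big(\|p\|+\frac1\nu\Big). \tag{15}$$

*Proof.* We first show that the $u_i$ and their first and second derivatives are bounded in terms of $L$. The ratio $\sin(j\vartheta)/\sin\vartheta$ is a polynomial of degree $j-1$ in $\cos\vartheta$. So the Vandermonde formula gives
$$|D(v)|=\text{const}\cdot\prod_{k<r}\sin\frac{\pi v_k}{v_r}\prod_{k<l<r}\sin\frac{\pi(v_l-v_k)}{2v_r}\,\sin\frac{\pi(v_l+v_k)}{2v_r}. \tag{16}$$
Thus $h_k$ is a sum of $O(r)$ terms, each equal to $\pm2$ times
$$\frac\pi{A+B}\cot\frac{\pi A}{A+B}=\frac1A-\frac1B+\frac1{A+B}\,\varrho\Big(\frac A{A+B}\Big).$$
Here $A,B\ge1/(2r)$ are linear forms in $v$, and $\varrho(t)=\pi\cot\pi t-\frac1t+\frac1{1-t}$ is smooth on $[0,1]$. The claimed bounds follow.

Each $u_i$ depends only on a set $\mathcal N_i\ni i$ of at most $r+1$ coordinates, and each coordinate lies in at most $2r$ such sets. We have $\mathrm{Cov}(Y_i,Y_j)=p_i\mathbf 1_{i=j}-p_ip_j$. We also have $\mathbb E(Y_j-y_j)^4\le3p_j^2+p_j/n$, so $\mathbb E|Y_j-y_j|^3\le2p_j^{3/2}+p_j/\sqrt n$. Taylor's theorem gives
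$$\mathbb E[(Y_i-y_i)u_i(Y)]=p_i\,\partial_iu_i(y)+O_L\Big(\sum_{j\in\mathcal N_i}\big(p_j^{3/2}+p_j/\sqrt n\big)\Big),$$
$$\mathbb E\,u_i(Y)^2=u_i(y)^2+O_L\Big(\sum_{j\in\mathcal N_i}p_j\Big).$$
Substitute these into the identity
$$\nu(1-nR)=\nu\|p\|^2-2\sum_i\mathbb E[(Y_i-y_i)u_i(Y)]-\frac1\nu\sum_i\mathbb E\,u_i(Y)^2,$$
and use $\sum_jp_j^{3/2}\le\|p\|$. ∎

We now bound the sum in (15).

*1) One block.* Let $\xi_b=x_{i_b}$. At $Y=y$, block $b$ has $v_r=\ell_b:=\nu(\xi_{b-1}-\xi_b)+1$. Since $y$ is non-increasing and $\Gamma'=1$ on $[0,\infty)$, differentiating in $Y_{i_b-k}$ amounts to differentiating in $v_k$, for $1\le k<r$.

Each factor of (16) is log-concave in $v_k$, so $\partial_kh_k\le0$. Each term in the expansion of $D$ is an eigenfunction of $\sum_{k<r}\partial_k^2$, with the same eigenvalue. Therefore
$$\sum_{k<r}(2\partial_kh_k+h_k^2)=\frac4D\sum_{k<r}\partial_k^2D=-\frac{4\pi^2}{\ell_b^2}\sum_{j<r}j^2.$$
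Inside the block, $x_i\ge\xi_b\ge w(\xi_b)\ge0$. Hence
$$\sum_{i_{b-1}<i<i_b}\big[-2x_i\partial_iu_i-u_i^2\big]\ge W_b:=\frac{4\pi^2(r-1)^3\,w(\xi_b)^2}{3\ell_b^2}. \tag{17}$$

*2) The tail.* For $i>i^*$ we have $x_i\le\nu/i^*\le1/L$. A pair with gap $\gamma=y_i-y_{i+1}\ge0$ contributes
$$4(x_i+x_{i+1})\cos\gamma-8\sin^2\gamma\ge4(x_i+x_{i+1})-16\gamma$$
to $\sum[-2x_i\partial_iu_i-u_i^2]$, because $\cos\gamma\ge1-\gamma$ and $\sin^2\gamma\le\gamma$. The gaps sum to at most $y_{i^*+1}\le\nu/L$. Thus
$$\sum_{i>i^*}\big[-2x_i\partial_iu_i-u_i^2\big]\ge4\sum_{i>i^*}x_i-\frac{16\nu}L. \tag{18}$$

*3) Summing the blocks.* Define
$$a=2\Big(\bar\kappa+\frac1{\bar\kappa}\Big),\qquad\mu=\Big(\frac1{\bar\kappa}-\bar\kappa\Big)^2,\qquad Q(x)=(ax-x^2-\mu)_+,\qquad F(x)=\frac{Q(x)^{3/2}}{3\pi x},$$
with $F(0)=0$. Note that $Q(x)=(4-(x-a/2)^2)_+$. Both $Q$ and $F$ are continuous on $[0,\infty)$ and vanish beyond $\bar x=a/2+2$. Assume $L\ge\bar x$. We claim that
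$$\sum_{i\le i^*}Q(x_i)-\sum_bW_b\le\nu\int_0^\infty F+O_\kappa(\nu/L)+O_{\kappa,L}(1). \tag{19}$$

If $Q(\xi_b)>0$, then $w(\xi_b)=\xi_b$. Maximizing $tQ(\xi_b)-4\pi^2t^3\xi_b^2/(3\ell_b^2)$ over $t\ge0$ then gives
$$(r-1)Q(\xi_b)-W_b\le\ell_bF(\xi_b). \tag{20}$$
This inequality is trivial if $Q(\xi_b)=0$.

Choose $\eta\in(0,1]$ so that $Q$ and $F$ vary by at most $1/r$ on intervals of length $\eta$. Assign the $r$ indices $i_{b-1}<i\le i_b$ to block $b$. The index $1$ contributes at most $4$ to (19). The blocks are of three kinds.

- A block with $\xi_b\ge\bar x$ contributes at most $0$.
- At most $\bar x/\eta+1$ blocks have $\xi_b<\bar x$ and $\xi_{b-1}-\xi_b>\eta$. Each contributes at most $4r$.
- By (20), each remaining block contributes at most
$$1+rQ(\xi_b)-W_b\le5+\ell_bF(\xi_b)\le5+\max F+\nu\int_{\xi_b}^{\xi_{b-1}}\Big(F+\frac1r\Big).$$

The intervals $(\xi_b,\xi_{b-1})$ of the last kind are disjoint and lie in $[0,\bar x+1]$. There are at most $\nu/L+1$ of them. This proves (19).

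*4) Conclusion.* We have $x_i^2\ge ax_i-\mu-Q(x_i)$, and the term $\mu$ may be dropped when $x_i=0$. If $\kappa\ge1$, then $a=4$ and $\mu=0$. If $\kappa<1$, then $d<i^*$ for large $n$, so the tail has no mass. In both cases
$$a\sum_{i\le i^*}x_i+4\sum_{i>i^*}x_i=a\nu,$$
and the terms $\mu$ add up to at most $(\mu\bar\kappa+o(1))\nu$. Combining (15) with (17)–(19), we get, uniformly in $p$,
$$\nu(1-nR)\ge a-\mu\bar\kappa-\int_0^\infty F-O_\kappa(1/L)-C_L\|p\|-o(1). \tag{21}$$

The semicircle integrals are
$$\int\sqrt Q=2\pi,\qquad\int x\sqrt Q=\pi a,\qquad\int\frac{\sqrt Q}x=\pi\Big(\frac a2-\sqrt\mu\Big)=2\pi\bar\kappa .$$
Since $3\pi F=(a-x-\mu/x)\sqrt Q$, we get $\int F=(a-2\mu\bar\kappa)/3$. Therefore
$$a-\mu\bar\kappa-\int F=\frac{2a-\mu\bar\kappa}3=f(\kappa).$$

If $\|p\|\le\nu^{-1/4}$, then (21) gives $\nu(1-nR)\ge f(\kappa)-O_\kappa(1/L)-o(1)$. If $\|p\|>\nu^{-1/4}$, then (15), (17) and (18) give $\nu(1-nR)\ge\sqrt\nu-16/L-2C_L$, which tends to infinity. Hence $\liminf\nu G^\downarrow\ge f(\kappa)-O_\kappa(1/L)$. Letting $L\to\infty$ completes the proof. ∎

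### G. Proof of Lemma III.6

Take $p_i=2(K+1-i)/(K(K+1))$ for $i\le K$, so that $\|p\|^2\le p_1\le2/K$. For $i\le K$, the difference $N_i-N_{i+1}$ is a sum of $n$ i.i.d. variables in $[-1,1]$, each with mean at least $1/K^2$ and second moment at most $4/K$. Bernstein's inequality gives $\mathbb P(N_i<N_{i+1})\le e^{-cn/K^3}$ for an absolute constant $c>0$.

Let $K=\lfloor c'(n/\log n)^{1/3}\rfloor$ with $c'$ small. Then the empirical distribution is non-increasing with probability at least $1-n^{-2}$. Its risk is $(1-\|p\|^2)/n$ and its loss is at most $2$. So the given estimator has risk at least $(1-2/K)/n-2n^{-2}$. ∎
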